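# A COMPLEXITY DICHOTOMY FOR BOX-CONSTRAINED QUADRATIC PROGRAMS OVER TOPOLOGICALLY CLOSED CLASSES OF SIGN PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how far the Z-matrix condition can be relaxed when a nonconvex quadratic function is minimized globally over a box. The off-diagonal entries of the Hessian define a signed graph. We attach to it an integer $\kappa$, which vanishes exactly when reflecting some variables produces a Z-matrix. For every fixed bound on $\kappa$, a sparsest global minimizer of a rational instance can be computed exactly in polynomial time. Conversely, suppose that $\kappa$ is unbounded on a class of signed graphs closed under subgraphs, switching, subdivision and suppression. Then the problem has no polynomial-time algorithm on this class unless $\mathrm{FPT}=\mathrm{W}[1]$. This lower bound already holds when only one pair of off-diagonal entries is positive and the graph is a forest plus one vertex.

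**Key words:** *box-constrained quadratic program, Z-matrix, sparse solution, signed graph, complexity dichotomy*

**Mathematics Subject Classification:** *90C20, 90C26, 90C60, 05C22*

## 1 Introduction

For a symmetric matrix $A\in\mathbb{Q}^{n\times n}$ and a vector $\mathbf q\in\mathbb{Q}^n$, the *box-constrained quadratic program* BQP$(A,\mathbf q)$ asks for a global solution of

$$\min\ f(\mathbf x):=\tfrac12\mathbf x^\top A\mathbf x+\mathbf q^\top\mathbf x\qquad\text{s.t.}\quad \mathbf x\in[0,1]^n .$$

We write $f^*$ for the optimal value. The problem is NP-hard, and its optimality conditions form a linear complementarity problem (LCP) with lower and upper bounds.

In LCP theory, signs alone can make a problem easy. A Z-matrix is a matrix without positive off-diagonal entries. A feasible LCP with such a matrix has a least solution, which is also a sparsest one. It can be found by the pivoting method of Chandrasekaran [9] or by the linear program of Mangasarian [20]. Li, Huang and Dai [19] compute it by solving lower-dimensional equations, with no restriction on the signs of the diagonal. For BQP$(A,\mathbf q)$, however, a solution of the optimality conditions need not be a global minimizer. This raises the question: *which sign patterns of $A$ allow a sparsest global minimizer to be found in polynomial time?*

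Two lines of work bear on it. The first assumes that $A$ is a Z-matrix. The problem then has an exact linear relaxation if the diagonal is nonpositive [21], and an exact semidefinite relaxation if $\mathbf q\le\mathbf 0$ [18]. Atamtürk and Gómez [2] treated convex problems with indicator variables, and the discretization of Bach [4] has cost polynomial in the inverse accuracy. Burer, Natarajan and Willemsen [8] gave a semidefinite relaxation that is tight for $n\le3$ but not for $n=4$, and recorded the general complexity as open; see also [23].

The second line restricts the positions of the nonzero entries. Khajavirad [17] obtained polynomial cases by separating the variables that can be taken binary from the others. Del Pia and Khajavirad [10] studied the role of treewidth and gave a dynamic programming algorithm for forests.

We treat signs and positions together, through a parameter $\kappa$ of the signed graph of $A$ (Definition 2.2). Our results are the following.

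(i) For every fixed $k$, a sparsest global minimizer can be computed exactly in polynomial time when $\kappa\le k$ (Theorem 4.7). Z-matrices and forests have $\kappa=0$. Graphs of bounded treedepth or bounded cyclomatic number are covered with arbitrary signs.

(ii) Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. On a topologically closed class of signed graphs (Definition 2.1), the problem is polynomially solvable *only if* $\kappa$ is bounded (Theorem 5.5). Thus (i) accounts for every tractable class of this kind.

(iii) One positive pair $a_{ij}=a_{ji}$ makes the problem NP-hard (Proposition 5.8). Unless $\mathrm{FPT}=\mathrm{W}[1]$, it rules out a polynomial-time algorithm even on a forest plus one vertex (Theorem 5.3).

Section 2 collects definitions and known tools. Our method needs an exact algorithm for Z-matrices as a subroutine, and Section 3 supplies one. Section 4 develops the method for bounded $\kappa$. The lower bounds and the classification are proved in Section 5, and Section 6 concludes.

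## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbf e=(1,\dots,1)^\top$. The componentwise minimum and maximum are $\wedge$ and $\vee$. Running times count bit operations.

The *signed graph* $G(A)$ has vertex set $[n]$ and an edge $ij$ whenever $i\neq j$ and $a_{ij}\ne0$. The edge is *odd* if $a_{ij}>0$ and *even* otherwise. A path or cycle is odd if it has an odd number of odd edges. A signed graph is *balanced* if it has no odd cycle.

Replacing $x_j$ by $1-x_j$ changes the parity of all edges at $j$, and is called *switching*. A signed graph is balanced if and only if switching can make all edges even [14]. A *block* is a maximal 2-connected subgraph, a bridge or an isolated vertex.

*Subdivision* replaces an edge by a two-edge path of the same parity. *Suppression* is the inverse operation, applied only when the result is a simple graph.

**Definition 2.1.** A class of signed graphs is *topologically closed* if it is closed under isomorphism, subgraphs, switching, subdivision and suppression.

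**Definition 2.2.** An *odd chain of order $k$* consists of $k$ vertex-disjoint odd cycles and a path whose intersection with each cycle is a path with at least one edge. A *fan of order $k$* consists of a path $P$ and a connected subgraph $T$, disjoint from $P$, such that $k$ vertices of $P$ have a neighbor in $T$.

We denote by $\kappa(G)$ the least $k\ge0$ such that $G$ has no odd chain of order greater than $k$, and no unbalanced block of $G$ contains a fan of order greater than $k$.

Thus $\kappa(G)=0$ exactly when $G$ is balanced. Taking subgraphs does not increase $\kappa$, and adding pendant edges does not change it.

**Theorem 2.3.** *The following results are known.*

(a) ([13, Section 4.3]) *Let a convex body contain a given ball, lie in another given ball, and have a polynomial-time weak membership test. Then the minimum of a linear function over it can be approximated within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

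(b) ([5, Chapter 13]) *For fixed $r$, the sign vectors taken by a list of rational polynomials of degree at most two in $r$ variables can be listed in polynomial time.*

(c) ([1, 12]) *For every family $\mathcal F$ of subsets of a finite set, there is a family $\mathcal F'$, closed under taking subsets, such that $|\mathcal F'|=|\mathcal F|$ and $|\mathcal F'|_U|\le|\mathcal F|_U|$ for all $U$. Here $\mathcal F|_U:=\{F\cap U:F\in\mathcal F\}$.*

(d) ([16]) *For each $k$ there is $\chi$ such that every graph without a $2\times(k+1)$ grid minor has a vertex coloring with $\chi$ colors in which every 2-connected subgraph has a color occurring exactly once.*

We also use the decomposition of a 2-connected graph $B$ into triconnected components, which is computable in polynomial time [15]. It is a tree whose nodes carry graphs called *skeletons*, with these properties.

- Each skeleton is a cycle, a *bond* (two vertices joined by at least three edges), or a simple 3-connected graph. No two cycles and no two bonds are adjacent.
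- Adjacent skeletons share one *virtual edge* and its two ends. Gluing along the virtual edges and deleting them gives $B$. The skeletons containing a given vertex form a subtree.
- A virtual edge $ab$ of a skeleton represents a connected subgraph $H$ of $B$ that meets the rest of $B$ only in $a$ and $b$, and $H+ab$ is 2-connected.

After scaling, $A$ and $\mathbf q$ are integral. Put $\Gamma:=1+\sum_{i,j}|a_{ij}|+\sum_j|q_j|$ and $D:=\Gamma^n$.

**Lemma 2.4.** (i) *The minimum of $f$ on any face of $[0,1]^n$ is rational, with denominator at most $2D$.*

(ii) *Fix $k$. Suppose that $f^*$ can be approximated within $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$, whenever $\kappa(G(A))\le k$. Then a sparsest global minimizer of every such instance can be found in polynomial time.*

*Proof.* (i) Take a minimizer $\mathbf x$ on the face for which $I=\{j:0<x_j<1\}$ is smallest. Then $(A\mathbf x+\mathbf q)_I=\mathbf 0$ and $A_{II}$ is positive semidefinite. Moving along a null vector would reduce $I$, so $1\le\det A_{II}\le D$. Now apply Cramer's rule and the identity $2f(\mathbf x)=\mathbf q^\top\mathbf x+\sum_{j:x_j=1}(A\mathbf x+\mathbf q)_j$.

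(ii) By (i), continued fractions give the exact minimum on any face. For $j=1,\dots,n$, fix $x_j$ at $0$ or $1$ if this preserves the optimal value. The final face has no minimizer on its relative boundary. As in (i), its minimizer solves a nonsingular linear system.

To obtain a sparsest minimizer, apply this procedure to

$$f(\mathbf x)+\sum_j\big[\lambda z_j+2\Gamma x_j(1-z_j)\big],\qquad \lambda:=1/(8nD^2),$$

on $[0,1]^{2n}$. Only pendant edges have been added. The function is affine in $\mathbf z$, so we may take $\mathbf z$ binary. At a minimizer, $z_j=0$ forces $x_j=0$, since $|\partial_jf|\le\Gamma$. Distinct minima on faces differ by at least $1/(4D^2)>n\lambda$. Hence $\mathbf x$ minimizes $f$ and has the fewest nonzero entries among the minimizers. □

**Lemma 2.5.** *Let $c_0,\dots,c_p$ be distinct vertices of $G$, and let $H_1,\dots,H_p$ be connected subgraphs with $c_{i-1},c_i\in H_i$. Suppose that $H_i$ and $H_{i+1}$ share only $c_i$, and that nonconsecutive $H_i$ are disjoint. If $H_i+c_{i-1}c_i$ is 2-connected for each unbalanced $H_i$, then at most $2\kappa(G)$ of the $H_i$ are unbalanced.*

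*Proof.* Let $C$ be an odd cycle in $H_i$. By Menger's theorem, $H_i$ has two disjoint paths from $\{c_{i-1},c_i\}$ to $C$. Together with an arc of $C$ they form a path from $c_{i-1}$ to $c_i$. Concatenate these paths with arbitrary paths through the balanced $H_i$. The cycles in every second unbalanced $H_i$ are disjoint, so they form an odd chain with this path. □

## 3 The Case of a Z-Matrix

In this section $A$ is a symmetric Z-matrix with an arbitrary diagonal. We express $f^*$ as the minimum of a convex function of $2n$ variables. The use of monotone paths follows Bach [4]. To avoid his discretization, we use the familiar fact that $f$ is linear in the variables and multipliers at a stationary point.

Let $\Omega:=\{(\boldsymbol\sigma,\boldsymbol\tau):\mathbf 0\le\boldsymbol\sigma\le\boldsymbol\tau\le\mathbf e\}$. For a nondecreasing step function $\mathbf x:[0,1]\to[0,1]^n$, put

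$$X(s):=\int_0^s\mathbf x(u)\,du,\qquad R(s):=AX(s)+s\mathbf q .$$

A pair $(\mathbf x(\cdot),\mathbf w)$ with $\mathbf w\in\mathbb R^n$ is *admissible* for $(\boldsymbol\sigma,\boldsymbol\tau)\in\Omega$ if, for every $j$,

$$x_j=0\ \text{on }(0,\sigma_j),\qquad x_j=1\ \text{on }(\tau_j,1),\qquad R_j\ge w_j\ \text{on }[\sigma_j,\tau_j].\tag{3.1}$$

Its *cost* is $\frac12[\mathbf q^\top X(1)+\mathbf e^\top(R(1)-\mathbf w)]$. Let $\Psi(\boldsymbol\sigma,\boldsymbol\tau)$ be the infimum of the costs of admissible pairs.

**Lemma 3.1.** *We have $\min_\Omega\Psi=f^*$ and $|\Psi|\le2\Gamma$. At a rational point, $\Psi$ can be evaluated in polynomial time.*

*Proof.* Take an admissible pair. For $0<\theta<1$, the function $x_j$ exceeds $\theta$ on a final interval of $[0,1]$ whose left end $s_j(\theta)$ lies in $[\sigma_j,\tau_j]$. Hence

$$\int_0^1x_j(s)R_j'(s)\,ds=\int_0^1\big[R_j(1)-R_j(s_j(\theta))\big]\,d\theta\le R_j(1)-w_j .$$

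Since $2f(\mathbf x)=\mathbf q^\top\mathbf x+\mathbf x^\top(A\mathbf x+\mathbf q)$, the cost is at least $\int_0^1f(\mathbf x(s))\,ds\ge f^*\ge-\Gamma$.

Conversely, let $\mathbf x^*$ be a minimizer and $\mathbf g:=A\mathbf x^*+\mathbf q$. Define

$$(\sigma_j,\tau_j,w_j):=\begin{cases}(1,1,g_j)&\text{if }x_j^*=0,\\(0,0,0)&\text{if }x_j^*=1,\\(0,1,0)&\text{otherwise.}\end{cases}$$

In the last case $g_j=0$. So the constant path $\mathbf x^*$ with this $\mathbf w$ is admissible, and its cost is $f^*$. For arbitrary $(\boldsymbol\sigma,\boldsymbol\tau)$, the choice $w_j=-|q_j|-\sum_i|a_{ij}|$ shows that $\Psi\le2\Gamma$.

Finally, the numbers $\sigma_j,\tau_j$ cut $[0,1]$ into at most $2n+1$ intervals. Replace $\mathbf x(\cdot)$ on each interval by its average. The path remains nondecreasing, and $X$ and $R$ are replaced by their linear interpolants. This preserves (3.1) and the cost. Thus $\Psi(\boldsymbol\sigma,\boldsymbol\tau)$ is the value of a linear program with $\mathcal O(n^2)$ variables and constraints. □

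**Lemma 3.2.** *The function $\Psi$ is convex on $\Omega$.*

*Proof.* For $\nu=1,2$, let $(\mathbf x^\nu,\mathbf w^\nu)$ be admissible for $(\boldsymbol\sigma^\nu,\boldsymbol\tau^\nu)$. Let $\lambda_1,\lambda_2>0$ have sum one, and let $\boldsymbol\sigma,\boldsymbol\tau,\mathbf w$ be the corresponding convex combinations. For each $j$ define

$$X_j(s):=\min\{\lambda_1X^1_j(s_1)+\lambda_2X^2_j(s_2):\ \lambda_1s_1+\lambda_2s_2=s,\ \ s_1,s_2\in[0,1]\}.\tag{3.2}$$

This infimal convolution is convex and piecewise linear, with slopes in $[0,1]$. Its derivative defines $x_j$. We have $X(0)=\mathbf 0$ and $X(1)=\lambda_1X^1(1)+\lambda_2X^2(1)$. Taking $s_\nu=\sigma_j^\nu$ gives $X_j(\sigma_j)\le0$. Taking $s_\nu=\tau_j^\nu$ gives $X_j(\tau_j)\le X_j(1)-(1-\tau_j)$. These inequalities imply the first two conditions in (3.1).

Let $s\in[\sigma_j,\tau_j]$. We claim that (3.2) has a minimizer with $s_\nu\in[\sigma^\nu_j,\tau^\nu_j]$ for both $\nu$.

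If $s_1<\sigma_j^1$, raise $s_1$ to $\sigma^1_j$ and lower $s_2$ accordingly. The objective does not increase, and $s_2\ge\sigma^2_j$ because $s\ge\sigma_j$. Treat $s_2<\sigma_j^2$ in the same way. If now $s_1>\tau^1_j$, lower it to $\tau_j^1$ and raise $s_2$. The objective does not increase because $X_j^1$ has slope one there, and $s_2\le\tau^2_j$ because $s\le\tau_j$. The case $s_2>\tau_j^2$ is symmetric, and the claim follows.

For this minimizer, $X_i(s)\le\lambda_1X_i^1(s_1)+\lambda_2X_i^2(s_2)$ for all $i$, with equality for $i=j$. Since $a_{ji}\le0$ for $i\ne j$,

$$R_j(s)\ge\lambda_1R_j^1(s_1)+\lambda_2R_j^2(s_2)\ge w_j .$$

So $(\mathbf x,\mathbf w)$ is admissible, and its cost is the convex combination of the two costs. □

We call $\varphi$ *piecewise quadratic* if its domain is a nonempty finite union of disjoint closed intervals in $[0,1]$ with rational ends, and $\varphi$ is a rational polynomial of degree at most two on each interval. Single points count as intervals. For such functions, consider

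$$\min\ \sum_j\varphi_j(x_j)+\sum_{i<j}a_{ij}x_ix_j\qquad\text{s.t.}\quad x_j\in\operatorname{dom}\varphi_j\quad(j\in[n]).\tag{3.3}$$

**Theorem 3.3.** *If $G(A)$ is balanced, a minimizer of (3.3) can be found in polynomial time.*

*Proof.* After switching, $A$ is a Z-matrix. First consider BQP$(A,\mathbf q)$. By Lemmas 3.1 and 3.2, the set

$$\{(\boldsymbol\sigma,\boldsymbol\tau,\gamma):(\boldsymbol\sigma,\boldsymbol\tau)\in\Omega,\ \Psi(\boldsymbol\sigma,\boldsymbol\tau)\le\gamma\le2\Gamma+2\}$$

is bounded and convex, and has a polynomial-time membership test. It contains the ball of radius $1/5$ about $(\mathbf e/3,2\mathbf e/3,2\Gamma+1)$. Theorem 2.3(a), applied to its closure, approximates $f^*$. Lemma 2.4 with $k=0$ then gives a minimizer.

Now let $\varphi_j$ equal the polynomial $\psi_l$ on $[\alpha_l,\beta_l]$, $l=0,\dots,p$, in increasing order. Introduce variables $y_0,\dots,y_p,z_1,\dots,z_p\in[0,1]$. In the products $a_{ij}x_ix_j$, substitute

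$$x_j=\alpha_0+\sum_{l\ge0}(\beta_l-\alpha_l)y_l+\sum_{l\ge1}(\alpha_l-\beta_{l-1})z_l .$$

Replace $\varphi_j(x_j)$ by

$$\psi_0(\alpha_0)+\sum_{l\ge0}\big[\psi_l(\alpha_l+(\beta_l-\alpha_l)y_l)-\psi_l(\alpha_l)\big]+\sum_{l\ge1}z_l\big[\psi_l(\alpha_l)-\psi_{l-1}(\beta_{l-1})\big],$$

and add the penalty $M\sum_{l\ge1}[z_l(1-y_{l-1})+y_l(1-z_l)]$. Do this for every $j$. Choose $M$ larger than the oscillation and the absolute partial derivatives of the unpenalized function on the cube.

The new Hessian is a Z-matrix. The function is affine in each $z_l$, so a minimizer can be rounded to have binary $z_l$. If $z_l=0$ and $z_{l+1}=1$, the penalty is at least $M$, which is not optimal. Hence there is $l$ such that $z_i=1$ exactly for $i\le l$. The penalty then forces $y_i=1$ for $i<l$ and $y_i=0$ for $i>l$. Such points represent precisely the feasible points of (3.3), with the same objective values. □

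## 4 An Elimination Method Based on Lower-Dimensional Problems

We write BQP$(A,\mathbf q)$ in the form (3.3) and eliminate parts of the graph one at a time.

Let $H$ be a connected subgraph of $G(A)$, with a piecewise quadratic function $\varphi_j$ at each vertex. For $S\subseteq V(H)$, let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$ within $H$. For $\boldsymbol\theta\in[0,1]^{N(S)}$, put

$$F_S(\mathbf x;\boldsymbol\theta):=\sum_{j\in S}\varphi_j(x_j)+\sum_{ij\in E(H),\ \{i,j\}\cap S\neq\emptyset}a_{ij}x_ix_j,$$

where $x_j=\theta_j$ on $N(S)$.

The *labels* of $j$ are the endpoints and the interiors of the intervals of $\operatorname{dom}\varphi_j$, ordered from left to right. A *cell* is a choice of one label for each $j\in S$. The coordinates whose labels are open intervals are *free*.

Fix the grid $\Lambda:=2^{-b}\mathbb Z\cap[0,1]$. To *eliminate $H$ onto a vertex $\rho$* means to compute a piecewise quadratic function whose domain contains $\Lambda$ and which agrees on its domain with

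$$v(t):=\min_{\mathbf x}F_{V(H)\setminus\{\rho\}}(\mathbf x;t).$$

Below, "polynomial" means polynomial in $b$ and the length of the data.

### 4.1 Balanced subgraphs

**Lemma 4.1.** *A balanced connected subgraph can be eliminated onto any of its vertices in polynomial time.*

*Proof.* Switch vertices other than $\rho$ so that all edges are even. The objective is then submodular in $(\mathbf x,t)$. Hence, if $\mathbf x$ and $\mathbf x'$ are minimizers for $t\le t'$, then $\mathbf x\wedge\mathbf x'$ and $\mathbf x\vee\mathbf x'$ are minimizers for $t$ and $t'$, respectively [22].

Using Theorem 3.3, compute minimizers $\mathbf x(0)\le\mathbf x(1)$. Suppose that minimizers $\mathbf x(t_1)\le\mathbf x(t_2)$ are known and $t_1<t<t_2$. If $\mathbf y$ is any minimizer for $t$, then $(\mathbf y\vee\mathbf x(t_1))\wedge\mathbf x(t_2)$ is a minimizer for $t$ lying between them.

If $\mathbf x(t_1)$ and $\mathbf x(t_2)$ have the same cell, this minimizer lies in that cell too, and is stationary in the free coordinates. So is the linear interpolant of $\mathbf x(t_1)$ and $\mathbf x(t_2)$. All stationary points of a quadratic function have the same value. Thus $v$ is a known quadratic polynomial on $[t_1,t_2]$.

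If the cells differ, bisect the interval, unless its length is already $2^{-b}$. The computed minimizers increase with $t$. At each of the $b$ levels, the number of bisected intervals is therefore at most the total number of labels.

For each final interval, output $[t_1,t_2-2^{-b}]$ with its polynomial, or with the value $v(t_1)$ if it is a single point. Also output the point $1$ with the value $v(1)$. □

### 4.2 Unbalanced blocks

In this subsection, $H=B$ is an unbalanced block of a graph with $\kappa\le k$. "Bounded" means bounded by a function of $k$.

**Lemma 4.2.** *In the decomposition of $B$ into triconnected components, the paths of the tree and the paths of every 3-connected skeleton have bounded length.*

*Proof.* **Part 1.** Let $\mu_0,\dots,\mu_L$ be a path in the tree, and let $e_i$ be the virtual edge shared by $\mu_{i-1}$ and $\mu_i$. For $0<i<L$, the skeleton of $\mu_i$ has two disjoint paths, possibly trivial, from the ends of $e_i$ to the ends of $e_{i+1}$. Concatenate them, and replace their virtual edges by paths in the represented subgraphs. This gives disjoint paths $P,P'$ in $B$.

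If the skeleton of $\mu_i$ is not a cycle, it stays connected when $e_i$ and $e_{i+1}$ are deleted. It thus supplies a *rung*, that is, a $P$–$P'$ path with no inner vertex on $P\cup P'$. The path $P'$ and the interiors of the rungs form a connected subgraph disjoint from $P$. So the rungs have at most $k$ different ends on $P$, and likewise on $P'$.

If the rungs of $\mu_i$ and $\mu_j$, $i<j$, have the same two ends, then $e_{i+1},\dots,e_j$ all have these ends. All nodes strictly between $\mu_i$ and $\mu_j$ are then bonds, so $j\le i+2$. Hence at most $3k^2$ inner nodes are not cycles, and $L\le6k^2+2$.

**Part 2.** Let $K$ be a 3-connected skeleton. Since $B$ contains a subdivision of $K$, the graph $K$ has no fan of order $k+1$. In particular it has no $2\times(k+1)$ grid minor. Color it as in Theorem 2.3(d). We prove the following by induction on $c$:

> If $C$ is a block of $K-X$ with at most $c$ colors and $|X|+c\le\chi$, then every path in $C$ has at most $p_c$ vertices, where $p_0:=2$ and $p_c:=2(2k\chi+3)p_{c-1}+1$.

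The case $X=\emptyset$, $c=\chi$ proves the lemma.

We may assume that $C$ is 2-connected. Let $w$ have a unique color in $C$, and put $X':=X\cup\{w\}$. A path $P$ in $C-w$ passes successively through blocks $C_1,\dots,C_s$ of $K-X'$, with cut vertices $c_1,\dots,c_{s-1}$ between them. These blocks lie in $C-w$, so each has at most $c-1$ colors.

For each even $i$ with $2\le i\le s-2$, the graph $K-\{c_{i-1},c_{i+1}\}$ is connected. Take a shortest path in it from $c_i$ to $X'$. Its last vertex on $P$ lies strictly between $c_{i-1}$ and $c_{i+1}$, because these are cut vertices of $K-X'$. These last vertices are distinct for different even $i$.

The final segments that end at one vertex of $X'$ form a fan with $P$. Hence there are at most $k\chi$ such indices $i$, and $s\le2k\chi+3$. A path in $C$ consists of at most two such paths $P$ and the vertex $w$, which gives the bound $p_c$. □

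Let $c_0,\dots,c_p$ be distinct vertices, and let $S_1,\dots,S_p$ be disjoint sets avoiding them. We call

$$S=S_1\cup\dots\cup S_p\cup\{c_1,\dots,c_{p-1}\}$$

a *balanced string* if the edges meeting $S$ form a balanced graph and each of them lies inside some $S_i\cup\{c_{i-1},c_i\}$. We build sets from the empty set by three rules.

(R1) Add one vertex to a set.

(R2) Take the union of any number of disjoint sets with no edges between them.

(R3) Form a balanced string from sets $S_1,\dots,S_p$.

**Lemma 4.3.** *For any $\rho\in V(B)$, the set $V(B)\setminus\{\rho\}$ has a construction by (R1)–(R3) of bounded nesting depth, in which $|N(S)|$ is bounded for every set $S$ that occurs. The construction can be found in polynomial time.*

*Proof.* Root the tree at the skeleton containing an edge $\rho\rho'$ of $B$, and regard this edge as the parent edge of the root. For a node $\mu$ with parent edge $aa'$, let $S_\mu$ consist of all vertices other than $a,a'$ in the skeletons of its subtree. Then $N(S_\mu)\subseteq\{a,a'\}$. Adding $\rho'$ to the set of the root gives $V(B)\setminus\{\rho\}$.

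By Lemma 4.2, it suffices to build $S_\mu$ in bounded depth from the sets $S_\nu$ of the children of $\mu$. For a bond, (R2) does this.

For a 3-connected skeleton $K$, take a depth-first search forest of $K-\{a,a'\}$. Its height is bounded by Lemma 4.2. For a vertex $w$, let $S^w$ consist of $w$, its descendants, and the sets $S_\nu$ whose virtual edge has an end among these vertices.

No edge of $K$ joins different branches of the forest. Hence $S^w\setminus\{w\}$ arises by (R2) from the sets of the children of $w$ and some sets $S_\nu$. The set $N(S^w)$ contains only ancestors of $w$ and possibly $a,a'$. Finally, $S_\mu$ arises by (R2) from the sets of the roots.

For a cycle, let $a=c_0,\dots,c_p=a'$ be its vertices. Each edge $c_{i-1}c_i$ is an edge of $B$ or represents a subgraph. By Lemma 2.5, at most $2k$ of these subgraphs are unbalanced. Remove their ends, at most $4k$ vertices, from $S_\mu$. What remains is an (R2)-union of sets $S_\nu$ and balanced strings. Rule (R1) restores the removed vertices. □

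Let $\mathbf x_S(\boldsymbol\theta)$ be the lexicographically least minimizer of $F_S(\cdot;\boldsymbol\theta)$, for one fixed order of the vertices. Let $\mathcal L(S)$ be the set of its cells as $\boldsymbol\theta$ varies. We need two observations.

(O1) For $S'\subseteq S$, the restriction of $\mathbf x_S(\boldsymbol\theta)$ to $S'$ is $\mathbf x_{S'}(\boldsymbol\theta')$, where $\boldsymbol\theta'$ consists of the induced values on $N(S')$.

(O2) On a cell in $\mathcal L(S)$, the Hessian in the free coordinates is positive definite. Indeed, it is positive semidefinite, and a small move along a null vector or its negative would give a lexicographically smaller minimizer.

The next lemma prevents exponential growth along a string. Its exchange argument is a version of the crossing lemma of Aubry and Le Daeron [3].

**Lemma 4.4.** *Let $S$ be a balanced string formed from $S_1,\dots,S_p$. If $|\mathcal L(S_i)|\le M$ for all $i$ and each vertex has at most $M$ labels, then $|\mathcal L(S)|\le p^2M^4$.*

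*Proof.* Switch so that all edges meeting $S$ are even, but keep the original rule for breaking ties. Take $\mathbf x=\mathbf x_S(\boldsymbol\theta)$ and $\mathbf x'=\mathbf x_S(\boldsymbol\theta')$, extended by their values on $N(S)$. Call $j$ positive if $x_j>x_j'$ and negative if $x_j<x_j'$.

Let $C$ be a component of the positive vertices, in the graph of edges meeting $S$. Suppose that $C\subseteq S$. Exchange the values of $\mathbf x$ and $\mathbf x'$ on $C$. The sum of the two objective values changes by

$$\sum_{i\in C,\ j\notin C}-a_{ij}(x_i-x_i')(x_j-x_j')\le0 .$$

So both new vectors are minimizers. The rule for ties then says that each of $\mathbf x_C,\mathbf x'_C$ is lexicographically at most the other, a contradiction. Thus every positive component contains $c_0$ or $c_p$. The same holds for negative components.

Put $T_i:=S_i\cup\{c_i\}$ for $i<p$, and $T_p:=S_p$. Suppose that $j_1\in T_{i_1}$, $j_2\in T_{i_2}$, $j_3\in T_{i_3}$, with $i_1<i_2<i_3$, have signs $+,-,+$. If the component of $j_2$ contains $c_0$, then that of $j_1$ contains $c_p$, and both contain $c_{i_1}$. If the component of $j_2$ contains $c_p$, then that of $j_3$ contains $c_0$, and both contain $c_{i_2}$. Both cases are impossible.

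Encode a cell by the set of pairs $(j,l)$ such that its label at $j$ is at least $l$. Let $\mathcal F$ be the family encoding $\mathcal L(S)$, and let $U_i$ be the set of pairs with $j\in T_i$. By (O1), $|\mathcal F|_{U_i}|\le M^2$. If $U$ consists of three pairs from three different $U_i$, then $|\mathcal F|_U|<8$. Otherwise two minimizers would have the forbidden signs.

Take $\mathcal F'$ from Theorem 2.3(c). Since it is closed under subsets, each of its members meets at most two of the $U_i$. Hence $|\mathcal F|=|\mathcal F'|\le p^2M^4$. □

**Lemma 4.5.** *For fixed $k$, the block $B$ can be eliminated onto any of its vertices in polynomial time.*

*Proof.* Suppose that $|N(S)|$ is bounded and that we have a list of cells containing $\mathcal L(S)$. By (O2), we may discard the cells whose free Hessian is not positive definite.For each remaining cell, stationarity determines a point that is affine in $\boldsymbol\theta$, with a value that is quadratic in $\boldsymbol\theta$. The coefficients solve a linear system in the given data, so their length is polynomial.

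Among the points that lie in their own cells, $\mathbf x_S(\boldsymbol\theta)$ is the one with least value, ties being broken lexicographically. So its cell is determined by the signs of a list of polynomials of degree at most two, whose length is polynomial in that of the list of cells. We add the polynomials $\theta_j$ and $1-\theta_j$, and apply Theorem 2.3(b). This *prunes* the list to $\mathcal L(S)$.

We now follow the construction in Lemma 4.3.

For (R1), combine each old cell with each label of the new vertex, and prune. This is valid by (O1).

For (R2), the problem separates once $\boldsymbol\theta$ is fixed. Apply Theorem 2.3(b) to the polynomials of all the parts together. Each sign vector determines the cells of all parts, so we obtain $\mathcal L(S)$ in time polynomial in the total length of their lists.

For (R3), build the initial strings formed from $S_1,\dots,S_i$, for $i=1,\dots,p$. Each arises from the previous one by (R2) and (R1). Each is itself a balanced string, so its pruned list satisfies the bound of Lemma 4.4.

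Thus every rule takes time polynomial in the data and the input lists, and the depth is bounded. We obtain $\mathcal L(V(B)\setminus\{\rho\})$ in polynomial time.

Only one parameter $t$ now remains. The roots of the polynomials divide $[0,1]$ into polynomially many points and open intervals, on each of which $v$ is a known quadratic polynomial. Replace each of these sets by the convex hull of its grid points. □

### 4.3 The algorithm

Components can be treated separately, so let $G(A)$ be connected. A *piece* is an unbalanced block or a component of the union of all balanced blocks. Choose a root vertex. The pieces and their common vertices then form a rooted tree. The *top vertex* of a piece is its vertex nearest to the root.

**Algorithm 4.6.** (An elimination method)

(S0) Given $\varepsilon>0$, take the least $b\ge1$ with $2^{-b}\Gamma\le\varepsilon$. Set $\varphi_j(t):=\frac12a_{jj}t^2+q_jt$ on $[0,1]$ for all $j$.

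(S1) Choose a piece with no remaining piece below it. Eliminate it onto its top vertex $\rho$ by Lemma 4.1 or Lemma 4.5.

(S2) Add the resulting function to $\varphi_\rho$, intersecting the domains. Delete the other vertices of the piece. If a piece remains, return to (S1).

(S3) Output the minimum of the function at the root.

**Theorem 4.7.** *For every fixed $k$, a sparsest global minimizer of BQP$(A,\mathbf q)$ can be computed exactly in polynomial time for all rational instances with $\kappa(G(A))\le k$.*

*Proof.* Each elimination is exact, except that it restricts $x_\rho$ to a set containing $\Lambda$. The output therefore lies between $f^*$ and $\min_{\Lambda^n}f\le f^*+\varepsilon$.

By Lemma 2.5, a descending sequence of pieces contains at most $2k$ unbalanced blocks. Distinct balanced pieces are disjoint, so the sequence has at most $4k+1$ members. At each of these levels, the work and the output length are polynomial in the length of the data from the level below. The total time is thus polynomial in the input length and $\log(1/\varepsilon)$. Lemma 2.4 gives the result. □

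## 5 Hardness and the Dichotomy

### 5.1 Unavoidable patterns

We define three types of signed graphs $W_m$. Each has a path $p_1\cdots p_m$ and two-edge *spokes* $p_iz_it_i$ for $i\in[m]$. In type I, $t_1=\dots=t_m$. In types II and III, $t_1\cdots t_m$ is a second path. All these edges are even. There is one further edge, which is odd: $p_1t_1$ in types I and II, and $p_1t_m$ in type III.

**Lemma 5.1.** *Let $\mathcal C$ be topologically closed, and suppose that the unbalanced blocks of its members contain fans of unbounded order. Then, for one of the three types, $\mathcal C$ contains every $W_m$.*

*Proof.* Fix $m$, and take a fan $(P,T)$ of sufficiently large order in an unbalanced block $B$. It contains a tree with many leaves, which meets $P$ exactly in its leaves. Such a tree has a vertex of large degree or a path through many branching vertices.

By the Erdős–Szekeres theorem on monotone subsequences, we obtain a vertex or path $P'$ disjoint from $P$, and many $P$–$P'$ paths attached in the same order on both sides. We again call these spokes. They are disjoint, apart from their common end when $P'$ is a vertex.

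Switch so that all edges of $P$ and $P'$ are even. Keep $3m+6$ spokes of equal parity, and trim $P$ and $P'$ to the parts between the first and last spokes. The resulting graph $H$ is 2-connected and balanced. Switch so that all its edges are even.

We claim that there is an odd path $Q$ that meets $H$ only in its distinct ends $u,v$. Take an odd cycle of $B$. If it meets $H$ in at least two vertices, one of its segments outside $H$ is odd. Otherwise, join it to $H$ by two disjoint paths, and use the arc that makes the total parity odd.

Among three consecutive groups of spokes, one avoids $u$ and $v$, apart from a common end. So there are indices $a\ge2$ and $a'=a+m+1\le3m+5$ such that $u,v\in H_1\cup H_2$. Here $H_1$ is the part of $H$ up to spoke $a$, and $H_2$ is the part from spoke $a'$ on. Both parts are 2-connected. Write $p_i,t_i$ for the ends of spoke $i$.

Suppose that $u,v\in H_1$. Two disjoint paths in $H_1$ from $\{p_a,t_a\}$ to $\{u,v\}$ form, with $Q$, an odd $p_a$–$t_a$ path. With the $m$ middle spokes, this gives type I or II, up to switching, subdivision and suppression. The case $u,v\in H_2$ is symmetric.

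Otherwise, we may assume that $u\in H_1\setminus H_2$ and $v\in H_2\setminus H_1$. Join $p_a$ to $u$ in $H_1\setminus H_2$, and $v$ to $t_{a'}$ in $H_2$. The resulting odd path gives type I or III.

One type occurs for infinitely many $m$, and hence, by closure, for all $m$. □

### 5.2 A reduction from the clique problem

Deciding whether a graph on $N$ vertices has a clique of size $\ell$ is W[1]-complete [11]. An algorithm with running time $(3^\ell N)^{\mathcal O(1)}$ would therefore imply $\mathrm{FPT}=\mathrm{W}[1]$. The construction below computes and then removes auxiliary values in a register that already holds data, an idea due to Ben-Or and Cleve [6].

**Lemma 5.2.** *Given a graph on $[N]$ with at least one edge, and $\ell\ge2$, one can construct in time $(3^\ell N)^{\mathcal O(1)}$ a quadratic function $Q$ on a box, with variables $t,x_0,\dots,x_L,z_1,\dots,z_s$, such that:*

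(i) *$Q\ge0$, and $\min Q=0$ if and only if the graph has a clique of size $\ell$;*

(ii) *deleting $t$ from the signed graph of $Q$ leaves the path $x_0\cdots x_L$ with pendant vertices $z_i$;*

(iii) *all edges except possibly $tx_0$ are even.*

*Proof.* **Part 1: a program with one register.** Put $\beta:=8N+1$, $U:=\ell\beta^\ell$ and $\eta:=1/(8U)$. For $t\in[0,N+1]$, let $r_1:=t$, let $d_i$ be an integer nearest to $r_i$, and let $r_{i+1}:=\beta(r_i-d_i)$. Then

$$r_i=\beta^{i-1}t-\sum_{j<i}\beta^{i-j}d_j.\tag{5.1}$$

The program has a register $u$, initially zero, and three kinds of instructions.

(I1) Set $u:=\alpha u+\gamma t$, where $\alpha>0$.

(I2) Reject unless $|u-p|\le1/4$ for an integer $p\in[-N,N]$. Then set $u:=u+\gamma p$, where $\gamma>0$.

(I3) Reject unless $u$ lies in a given finite set.

For $i\le\ell$ and $0<|c|\le\beta^{\ell-1}$, let $\delta$ be the sign of $c$. The routine $\mathrm{Add}(i,c)$ is defined recursively.

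1. Set $u:=\eta u$.
2. Add $\delta r_i$ term by term according to (5.1), using (I1) and calls $\mathrm{Add}(j,\cdot)$ with $j<i$.
3. Apply (I2) with $\gamma=\eta|c|$.
4. Subtract $\delta r_i$ in the same way.
5. Set $u:=u/\eta$.

Its length satisfies $L_i\le5+2\sum_{j<i}L_j$, so $L_i=\mathcal O(3^i)$.

We claim that, if $|u|\le U$ on entry and the routine does not reject, then $|d_i|\le N$ and it adds exactly $cd_i$ to $u$. We use induction on $i$. During steps 2–4, at the entry of each inner call,

$$|u|\le2+\ell(N+1)\beta^{\ell-1}\le U,$$

so the induction hypothesis applies. Before step 3 the register is within $1/8$ of $\delta r_i$. Passing (I2) gives $|\delta r_i-p|\le3/8$, and hence $p=\delta d_i$. The claim follows.

For each pair $i<j$, the program runs $\mathrm{Add}(i,\beta)$ and $\mathrm{Add}(j,1)$. It then tests whether $u=\beta a+a'$ for some adjacent vertices $a,a'$, and runs $\mathrm{Add}(j,-1)$ and $\mathrm{Add}(i,-\beta)$. If it never rejects, then $d_1,\dots,d_\ell$ form a clique, since $\beta>2N$.

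Conversely, given a clique $a_1,\dots,a_\ell$, take $t=\sum_ia_i\beta^{1-i}$. Then $0\le r_i-a_i\le1/8$ for all $i$, and the program never rejects. Throughout such a run, $|u|\le U$.

**Part 2: a quadratic function.** Let $u_0,\dots,u_L$ be the successive values of the register. We add to $u_0^2$ one nonnegative term for each instruction, which vanishes exactly when the instruction is executed without rejection.

For (I1), use $(u_l-\alpha u_{l-1}-\gamma t)^2$. Each rejection test requires $u$ to lie in a finite union of closed intervals. For it, use a nonnegative $C^1$ quadratic spline with this zero set, built from one bump on each bounded gap and the squared distance on the two unbounded gaps.

For the update in (I2), extend the map to an increasing piecewise linear bijection $g$ of $\mathbb R$. Let $\Phi'=g$, and let $\Phi^*$ be the convex conjugate of $\Phi$. Both are $C^1$ quadratic splines. By the Fenchel–Young inequality,

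$$\Phi(u_{l-1})+\Phi^*(u_l)-u_{l-1}u_l\ge0,$$

with equality exactly when $u_l=g(u_{l-1})$.

A $C^1$ quadratic spline is a quadratic polynomial plus a linear combination of functions $(u-a)_+^2$. Moreover,

$$(u-a)_+^2=\min_{z\le0}(u-a-z)^2,\qquad -(u-a)_+^2=\min_{z\ge0}\,[z^2-2z(u-a)].$$

Introduce one variable $z$ for each such term, and restrict it further by $|z|\le U+|a|$. This restriction can only increase the minima, and does not change them when $|u|\le U$.

We obtain a quadratic function that is nonnegative for all real $u_l$. It has a zero if and only if there is a clique, and in that case it has a zero with all $|u_l|\le U$. All products $u_{l-1}u_l$ and $u_lz$ that occur have negative coefficients.

**Part 3: leaving only one positive entry.** Let $h$ be the Hessian of this function. Substitute $u_l=x_l+\lambda_lt$ with $\lambda_l\ge0$. The entries joining $t$ to the variables $z$ are then nonpositive. The entry joining $t$ to $x_l$ becomes

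$$h_{tl}+h_{l,l-1}\lambda_{l-1}+h_{ll}\lambda_l+h_{l,l+1}\lambda_{l+1},$$

where terms with indices out of range are omitted.

Set $\lambda_L:=0$. For $l=L,\dots,1$, let $\lambda_{l-1}$ be the least nonnegative integer that makes this entry nonpositive. It exists because $h_{l,l-1}<0$. Each step increases the bit length by at most a polynomial in the length of $h$. Finally, impose $|x_l|\le U+\lambda_l(N+1)$. Then (i)–(iii) hold. □

**Theorem 5.3.** *Fix one of the types I, II, III. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm solves BQP$(A,\mathbf q)$ for all instances in which $G(A)$ is a subgraph of some $W_m$ of this type.*

*Proof.* Rescale the function in Lemma 5.2 to the unit cube, with integral data. By Lemma 2.4, its minimum is either zero or at least $1/(2D)$.

Take $m$ equal to three times the number of variables. Represent $x_0,\dots,x_L$ by copies on consecutive subpaths of $p_1\cdots p_m$, and $t$ by copies at all $t_i$. Put each $z$ at the middle of a spoke attached to a copy of its neighbor on the path. Represent an even edge $tx_l$ by a spoke whose middle vertex is another copy of $t$. An odd edge $tx_0$ is represented by the odd edge of $W_m$.

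The copies of each variable are connected. For every edge between copies $y,y'$ of the same variable, add $M(y-y')^2$. The new signed graph is a subgraph of $W_m$, and the minimum does not increase.

Suppose that the largest difference across these edges is $\delta$. Making the copies equal changes the unpenalized function by at most $3m\Gamma\delta$, while the penalty is at least $M\delta^2$. So the minimum decreases by at most $(3m\Gamma)^2/(4M)$. With $M=D(3m\Gamma)^2$, the new minimum is zero exactly when there is a clique of size $\ell$. The instance has length $(3^\ell N)^{\mathcal O(1)}$. □

### 5.3 The classification

For odd chains, the usual running-sum encoding of the subset sum problem applies; compare [7].

**Lemma 5.4.** *If a topologically closed class contains odd chains of unbounded order, then BQP is NP-hard on it.*

*Proof.* For each $m$, the class contains $m$ disjoint odd triangles joined in a row by edges, with the two joining edges of an inner triangle at different vertices. Scale a subset sum instance so that its positive numbers $a_i$ have sum one, and let $a$ be its target. On the unit cube, the function

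$$y_0^2+\sum_{i=1}^m\big[(x_i-y_{i-1}-a_iz_i)^2+z_i(1-z_i)\big]+\sum_{i=1}^{m-1}(y_i-x_i)^2+(x_m-a)^2$$

has this signed graph. Its minimum is zero exactly when some subset has sum $a$. □

**Theorem 5.5.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. For a topologically closed class $\mathcal C$ of signed graphs, the following are equivalent.*

(i) *The optimal value of BQP$(A,\mathbf q)$ is computable in polynomial time for all rational instances with $G(A)\in\mathcal C$.*

(ii) *A sparsest global minimizer of these instances is computable in polynomial time.*

(iii) *The parameter $\kappa$ is bounded on $\mathcal C$.*

*Proof.* Theorem 4.7 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. If $\kappa$ is unbounded, then either the odd chains or the fans in unbalanced blocks have unbounded order. In the first case (i) fails by Lemma 5.4, since the assumption implies $\mathrm P\ne\mathrm{NP}$. In the second case it fails by Lemma 5.1 and Theorem 5.3. □

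**Example 5.6.** For arbitrary signs, $\kappa\le p$ if no path has more than $p$ vertices. Likewise, $\kappa\le c+1$ if deleting $c$ edges leaves a forest. Both bounds remain valid if arbitrary balanced graphs, such as dense Z-patterns, are attached at single vertices. All these cases are polynomial for fixed $p$ or $c$.

**Example 5.7.** The graph $W_m$ of type I is a tree plus one vertex. The graph of type II is planar with maximum degree three. Each has one odd edge. By Theorem 5.3, neither structure gives a polynomial-time algorithm when one positive pair is allowed, unless $\mathrm{FPT}=\mathrm{W}[1]$.

Without a restriction on the graph, one positive pair gives NP-hardness.

**Proposition 5.8.** *BQP$(A,\mathbf q)$ is NP-hard when exactly one entry above the diagonal of $A$ is positive.*

*Proof.* Let $([n],E)$ be an instance of the maximum cut problem. For $\mathbf u,\mathbf v\in[-1,1]^n$, put $U:=\sum_i8^{-i}u_i$ and $V:=\sum_i8^{-i}v_i$. With $s,t\in[-1,1]$, define

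$$F:=\sum_i64^{-i}(1+u_iv_i)-UV+s^2+st+t^2-sU-tV .$$

Consider $F-\gamma\sum_{ij\in E,\,i<j}u_iv_j$ with $\gamma:=64^{-n}/(9|E|)$. The products $u_iv_i$ cancel, so $st$ is the only mixed product with a positive coefficient. The function is affine in each $u_i$ and $v_i$, so we may take these in $\{-1,1\}$.

The minimum over $s,t$ is attained at $s=(2U-V)/3$ and $t=(2V-U)/3$. With $\delta_i:=(u_i+v_i)/2\in\{0,\pm1\}$, this gives

$$F=2\sum_i64^{-i}\delta_i^2-\tfrac43\Big(\sum_i8^{-i}\delta_i\Big)^2 .$$

If $i$ is the first index with $\delta_i\ne0$, then $F\ge(2-\frac{256}{147})64^{-i}>2\gamma|E|$. Hence an optimal choice has $\mathbf v=-\mathbf u$. The optimal value is $\gamma\min_{\mathbf u}\sum_{ij\in E}u_iu_j$, which determines the maximum cut. □

## 6 Conclusions

Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we have classified the topologically closed classes of sign patterns on which box-constrained quadratic programs are polynomially solvable. Long odd chains and large fans in unbalanced blocks are the only obstructions. When both are bounded, a sparsest global minimizer can be computed exactly in polynomial time, with no complexity assumption.

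The method is theoretical: it uses the ellipsoid method, and its exponent grows quickly with $\kappa$. We have not shown that the problem is NP-hard on the graphs $W_m$, and it may be solvable there in quasi-polynomial time. Classes that are not closed under subdivision, such as band patterns, fall outside Theorem 5.5 and may contain further tractable cases.
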